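\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Pe}{P_{\sf e}}
\newcommand{\Pmin}{P_{{\sf e},\min}}
\newcommand{\Pst}{P_{{\sf e},*}}
\newcommand{\Rent}{\mathfrak{R}_e^*}
\newcommand{\Rsd}{\mathfrak{R}_{\sf sd}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kin}{\mathcal{K}_{\sf in}}
\newcommand{\Kout}{\mathcal{K}_{\sf out}}
\newcommand{\err}{{\sf e}}
\newcommand{\KL}{{\sf KL}}
\newcommand{\kl}{{\sf kl}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{On the Limits of Superdense Coding for Joint Communication and Instantaneous Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
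\maketitle

\begin{abstract}
In joint communication and instantaneous detection, a receiver must guess a binary channel state in every time slot while decoding a long codeword. For channels that preserve, depolarize or erase their input, Yao and Jafar found the optimal rate vs detection-error tradeoff without entanglement. With entanglement, they gave an inner bound based on superdense coding. This work provides a converse for all entangled protocols, together with a new inner bound. Both arise from letting the number of favored Bell states be a real number. For fixed channel parameters and input dimension $d$, the bounds give the optimal rate exactly at every detection error outside two intervals of length $O(1/d^2)$. Superdense coding is strictly suboptimal whenever $d\geq 3$ and the two channel states are distinct, equally weighted, and have the same erasure probability. On the other hand, it achieves the entire region when the detection threshold is at least $1/2$, and for every channel in this class it is within $0.0861$ bits per use of the optimal rate. The exact tradeoff inside the two short intervals remains partly open.
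\end{abstract}

\section{Introduction}
Entanglement between a transmitter and a receiver can make a target easier to detect \cite{Lloyd}, and it can raise the rate at which classical messages are delivered \cite{BW,BSST}. When one signal serves both purposes, the goals compete, because a predictable signal is good for detection but carries little information. Yao and Jafar \cite{YJ} captured this conflict in the problem of \emph{joint communication and instantaneous detection} (JCID). A binary channel state is drawn afresh in each slot, and the receiver must announce its guess at once, long before it can decode the message.

Their results concern identity-depolarizing-erasure (IDE) channels with a $d$-dimensional input. Without entanglement, it is optimal to time-share among input distributions that give one probability to $n$ of $d$ orthogonal symbols and another probability to the rest \cite[Thm.~2]{YJ}. With entanglement, superdense coding achieves the same formula with $d^2$ in place of $d$ \cite[Thm.~3]{YJ}. This establishes a large advantage. However, \cite{YJ} has no converse for entangled protocols, so it leaves open how much entanglement can offer and whether superdense coding is the best way to use it.

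We are not aware of later work on this question, and the neighboring literature differs from JCID in its timing. The tradeoffs in \cite{Wang}, the entanglement-assisted bosonic schemes in \cite{Erdogan}, and the recent results in \cite{KM}, which include a sensor that does not know the message, concern a parameter that stays fixed over the block. In \cite{Pereg} the parameter varies, but it is reconstructed after the whole block has been received. JCID raises two further difficulties. First, the receiver's share of the entangled state may have any dimension, so there is no reason to expect an effective alphabet of $d^2$ symbols. Second, the measurement made for detection may disturb the system that is later needed for decoding.

Our main finding is that entanglement allows $n$ to be \emph{fractional}. We prove an outer bound in which $n$ ranges over the real interval $[1,d^2-1]$ (Theorems \ref{thm:general} and \ref{thm:outer}). We also construct protocols that attain it for every real $n\in[4,d^2-2]$, and for further values under an explicit condition (Theorem \ref{thm:inner}). It follows that superdense coding is always within $0.0861$ bits of optimal on IDE channels (Theorem \ref{thm:gap}). It also follows that the optimal rate is given explicitly, except possibly when the optimizing $n$ is a non-integer in $(1,4)\cup(d^2-2,d^2-1)$ (Theorem \ref{thm:exact}). In the first example of \cite{YJ}, where the detection error ranges over $[1/512,1/2]$, this determines the optimal rate on $[1/128,1/2]$. Superdense coding is strictly suboptimal at all but finitely many points of that interval.

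Several known ideas enter the proofs. The converse starts from the usual chain rule for entanglement-assisted capacity \cite{BSST,Wilde}. It continues with a Fano-type inequality for arbitrary tests, which we derive from Frenkel's integral formula \cite{Frenkel,HT}. In our protocol the transmitter measures half of an entangled state and sends the outcome, as in Cubitt et al.\ \cite{CLMW}. The measurements are built from projections that sum to a non-integer multiple of the identity. Such sums were characterized by Kruglyak, Rabanovich and Samoilenko \cite{KRS}, and were used by Dykema, Paulsen and Prakash \cite{DPP} to attain a curved bound on quantum correlations. We use the $2\times2$ blocks familiar from that theory and from the spectral tetris construction \cite{Tetris}, arranged so that detection causes no disturbance.

\vspace{0.2cm}
\noindent{\it Notation:} We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. All quantum systems are finite dimensional, and projections are orthogonal. Entropy, mutual information and relative entropy are ${\sf H}$, ${\sf I}$ and $\KL$, in bits unless stated otherwise. The binary entropy is $h_b$, and $\kl(x\|y)$ is the relative entropy between Bernoulli distributions. The positive part of a Hermitian matrix $X$ is $X_+$. We write $U_1=I,U_2,\ldots,U_{d^2}$ for the generalized Pauli operators ${\sf X}^i{\sf Z}^j$ on $\mathbb{C}^d$. They are closed under adjoints up to phases, and $\sum_gU_gXU_g^\dagger=d\Tr(X)I$. Standard facts about entropy are used as in \cite{Wilde}.

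\section{Joint Communication and Instantaneous Detection (JCID)}
We use the model of \cite{YJ}. Two channels $\mathcal{N}^{(1)},\mathcal{N}^{(2)}$ with input dimension $d\geq2$ are given. The states $S_1,\ldots,S_T$ are i.i.d.\ with $\Pr(S_t=s)=\theta_s>0$, and are hidden from the transmitter. The average channel is $\mathcal{N}=\theta_1\mathcal{N}^{(1)}+\theta_2\mathcal{N}^{(2)}$.

An entangled protocol begins with an arbitrary state on $A_1B_1\cdots A_TB_T$, where the transmitter holds the $A_t$ and the receiver holds the $B_t$. This state may include common randomness available in every slot. A message $W$, independent of this state, is uniform on $[M]$. In slot $t$, an encoder $\mathcal{E}_t^{(W)}$ maps $A_t$ to the input $A_t'$, and $\mathcal{N}^{(S_t)}$ maps $A_t'$ to $A_t''$. The receiver applies an instrument, the same in every slot, to $A_t''B_t$. It obtains a guess $\hat S_t$ and a residual system $Q_t$. Finally, a measurement of $\hat S_1Q_1\cdots\hat S_TQ_T$ produces $\hat W$.

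\subsection{Performance metrics}
Fix weights $\pi_1,\pi_2\in(0,1)$ that sum to one, and let
\begin{align}
P_{\sf c}&=\max_w\Pr(\hat W\neq w\mid W=w),\\
P_{\sf d}&=\max_t\big[\pi_1\Pr(\hat S_t=2\mid S_t=1)+\pi_2\Pr(\hat S_t=1\mid S_t=2)\big].
\end{align}
The region $\Rent$ consists of the pairs $(R,\Pe)$ such that, for each $\epsilon>0$, some entangled protocol has $\frac1T\log_2M\geq R-\epsilon$, $P_{\sf c}\leq\epsilon$ and $P_{\sf d}\leq\Pe$.

\subsection{Identity-Depolarizing-Erasure (IDE) Channels}
An IDE channel has the form
\begin{align}
\mathcal{N}^{(s)}(\rho)=(\alpha_s\rho+\beta_sI/d)\oplus\gamma_s,\qquad s\in\{1,2\},
\end{align}
where $(\alpha_s,\beta_s,\gamma_s)$ is a probability vector and the extra output dimension flags an erasure. The parameters of $\mathcal{N}$ are the $\theta$-averages $\bar\alpha,\bar\beta,\bar\gamma$. We label the two states so that
\begin{align}
\Delta\triangleq\pi_1\alpha_1-\pi_2\alpha_2\geq0.
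\end{align}

\subsection{Useful definitions for IDE Channels}
Let $D=d^2$ and $f(x)=(\bar\alpha x+\bar\beta/D)\log_2(\bar\alpha x+\bar\beta/D)$ for $x\geq0$, with $0\log_20=0$. On the convex set
\begin{align}
\K=\big([0,1]\times(0,D)\big)\cup\{(0,0),(1,D)\},
\end{align}
write $p_1=p/n$ and $p_2=(1-p)/(D-n)$, and define
\begin{align}
r(p,n)&=f(1)+(D-1)f(0)-nf(p_1)-(D-n)f(p_2),\label{eq:r}\\
\err(p,n)&=\pi_1\Big[\alpha_1(1-p)+\beta_1\frac{D-n}{D}\Big]+\pi_2\Big[\alpha_2p+\beta_2\frac nD\Big]+\min\{\pi_1\gamma_1,\pi_2\gamma_2\}.\label{eq:e}
\end{align}
A term of \eqref{eq:r} with coefficient zero is omitted. The function $\err$ is affine. The function $r$ is concave, because the perspective of the convex function $f$ is convex. By Jensen's inequality,
\begin{align}
r(p,n)\leq R_{\max}\triangleq f(1)+(D-1)f(0)-Df(1/D)=r(0,0)=r(1,D).
\end{align}
For $\mathcal{A}\subseteq\K$, let
\begin{align}
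\mathfrak{R}[\mathcal{A}]=\{(R,\Pe): R\leq r(p,n),\ \Pe\geq\err(p,n)\text{ for some }(p,n)\in\mathcal{A}\}.
\end{align}

For integer $n$, the pair $(r,\err)$ is the performance of superdense coding when $n$ Bell states share the probability $p$ and the detector declares state $1$ on these $n$ outcomes. The inner bound of \cite[Thm.~3]{YJ} reads
\begin{align}
\Rent\supseteq\Rsd\triangleq\conv\,\mathfrak{R}\big[\{(p,n)\in\K:n\in\mathbb{Z}\}\big].\label{eq:sd}
\end{align}
In \cite{YJ} this region is written with the best decision on each of the two groups of symbols. The two forms agree, since the four possible decisions are covered by $(p,n)$, $(1-p,D-n)$, $(0,0)$ and $(1,D)$. The region $\Rsd$ is closed, being the sum of a compact set and a closed quadrant.

Our bounds use two sets with real $n$. The first is $\Kout=[0,1]\times[1,D-1]$. The second, $\Kin$, consists of the points of $\Kout$ with $p>n/D$ that satisfy at least one of the following.
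\begin{enumerate}[label=(\alph*)]
\item $4\leq n\leq D-2$.
\item For some integer $\ell\geq5$, we have $p_1\leq1/\ell$ and $1+\frac1{\ell-3}\leq n\leq D-1-\frac1{\ell-3}$.
\end{enumerate}

\subsection{Results}
We begin with a converse that applies to any pair of channels.

\begin{theorem}[General outer bound]\label{thm:general}
$\Rent$ is contained in the closure of the set of pairs $(R,\Pe)$ for which some pure state $\sigma_{A'VF}$ satisfies
\begin{align}
R&\leq{\sf I}(F;A''\mid V)_{\mathcal{N}(\sigma)},\label{eq:genR}\\
\Pe&\geq\tfrac12\Big(1-\big\|\pi_1\mathcal{N}^{(1)}(\sigma_{A'V})-\pi_2\mathcal{N}^{(2)}(\sigma_{A'V})\big\|_1\Big).\label{eq:genP}
\end{align}
\end{theorem}
\noindent See Appendix \ref{app:general} for the proof. The dimensions of $V$ and $F$ are unbounded here, but for IDE channels both systems can be eliminated.

\begin{theorem}[Outer bound]\label{thm:outer}
For IDE channels, $\Rent\subseteq\Rsd\cup\mathfrak{R}[\Kout]$.
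\end{theorem}

\begin{theorem}[Inner bound]\label{thm:inner}
For IDE channels, $\Rent\supseteq\Rsd\cup\mathfrak{R}[\Kin]$.
\end{theorem}
\noindent These are proved in Appendices \ref{app:outer} and \ref{app:inner}. In the protocol behind Theorem \ref{thm:inner}, the receiver decides whether a Bell outcome is favored by measuring a projection on a second entangled register. The projections for different outcomes need not commute, which is why they can sum to $nI$ for a fractional $n$.

\begin{remark}
The proofs of Theorems \ref{thm:general} and \ref{thm:outer} also cover a transmitter that encodes all slots jointly, and a detector that in slot $t$ may use $B_1\cdots B_T$ and all outputs received so far. Wherever the bounds meet, these extra abilities are therefore of no use.
\end{remark}

\begin{theorem}[Uniform gap]\label{thm:gap}
For IDE channels, if $(R,\Pe)\in\Rent$, then $(R-0.0861\,\bar\alpha,\ \Pe)\in\Rsd$.
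\end{theorem}

We next describe where the bounds meet. If $\Delta>0$, then
\begin{align}
\err(p,n)=\err(0,0)-\Delta(p-\tau n),\qquad\tau\triangleq\frac cD,\qquad c\triangleq\frac{\pi_2\beta_2-\pi_1\beta_1}{\Delta}.
\end{align}
The detection threshold $\tau$ is called $p_{th}$ in \cite{YJ}. As observed there for $\Rsd$, a tradeoff can occur only if
\begin{align}
\Delta>0\quad\text{and}\quad0<\tau<1.\label{eq:T}
\end{align}
Under \eqref{eq:T} we have $\alpha_1,\beta_2>0$, so $\eta\triangleq\bar\beta/\bar\alpha$ is positive and finite. Put $\Pmin=\err(1,1)$ and $\Pst=\min\{\err(0,0),\err(1,D)\}$. For $\Pe\in(\Pmin,\Pst)$, define the positive numbers
\begin{align}
u=\frac{\err(0,0)-\Pe}{\Delta},\qquad v=\frac{\err(1,D)-\Pe}{\Delta}=u+c-1,\qquad\bar n=\frac{1-u}{\tau}=D-\frac v\tau.
\end{align}
Note that $1<\bar n<D$. With $\psi(z)=z-\ln(1+z)$, let
\begin{align}
\Psi(n)=\psi(z_1)-\psi(-z_2),\qquad z_1=\frac{Du}{(c+\eta)n},\qquad z_2=\frac{Dv}{(c+\eta)(D-n)},\qquad 0<n\leq\bar n.\label{eq:Psi}
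\end{align}
Here $z_2\leq c/(c+\eta)<1$. The function $\Psi$ is strictly decreasing and tends to $+\infty$ as $n\to0$. Let $n^*$ be its zero, or $n^*=\bar n$ if it has none, and let $p^*=u+\tau n^*$. Denote the supremum of the rates at error $\Pe$ by $R^*(\Pe)$ for $\Rent$ and by $R_{\sf sd}(\Pe)$ for $\Rsd$.

\begin{theorem}[Exact tradeoff]\label{thm:exact}
Consider IDE channels satisfying \eqref{eq:T}, and let $\Pe\in(\Pmin,\Pst)$.
\begin{enumerate}
\item If $4\leq n^*\leq D-2$, or more generally if $(p^*,n^*)\in\Kin$, then
\begin{align}
R^*(\Pe)=r(p^*,n^*).\label{eq:exact}
\end{align}
If in addition $n^*$ is not an integer, then $R^*(\Pe)>R_{\sf sd}(\Pe)$.
\item If $n^*\leq1$, or $n^*\geq D-1$, or $n^*$ is an integer, then $R^*(\Pe)=R_{\sf sd}(\Pe)$.
\item There are only finitely many $\Pe$ for which $n^*$ is an integer.
\end{enumerate}
\end{theorem}

The following observations express these conditions through the channel parameters. They are proved, together with Theorems \ref{thm:gap} and \ref{thm:exact}, in Appendix \ref{app:obs}.

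\begin{enumerate}[label={\bfseries O\arabic*:},wide=3pt,leftmargin=0em]
\item If \eqref{eq:T} fails, then $\Rent=\Rsd$. If it holds, the two regions agree for $\Pe\leq\Pmin$ and for $\Pe\geq\Pst$.
\item If $\Delta>0$ and $\tau\geq1/2$, then $\Rent=\Rsd$.
\item Suppose $d\geq3$, $\Delta>0$ and $\pi_1(1-\gamma_1)=\pi_2(1-\gamma_2)$. Then $4\leq n^*\leq D/2$ on a nonempty interval $[P_1,\Pst)$ of errors, and consequently $\Rent\supsetneq\Rsd$. One may take $P_1=\Pmin+3\Delta/D$ if
\begin{align}
D/4\geq(1+\eta)\ln\big(1+D/(4\eta)\big).\label{eq:O3}
\end{align}
\item Assume \eqref{eq:T}, and let $\zeta>0$ solve $\psi(\zeta)=\psi(-c/(c+\eta))$. Then $4\leq n^*\leq D-2$, so that \eqref{eq:exact} holds, whenever
\begin{align}
\Pmin+\frac{3\Delta c}{d^2}\ \leq\ \Pe\ \leq\ \Pst-\frac{4\Delta\zeta(c+\eta)}{d^2}.\label{eq:O4}
\end{align}
None of $\Delta,c,\eta,\zeta$ depends on $d$, and $\Pst-\Pmin=\Delta(\min\{1,c\}-c/d^2)$. Hence \eqref{eq:O4} omits only an $O(1/d^2)$ fraction of the tradeoff interval.
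\end{enumerate}

\begin{example}
Take the setting of \cite[Ex.~1]{YJ}: $d=16$, $\alpha_1=\beta_2=1$, $\pi_1=\pi_2$ and $\theta_1\in\{0.01,0.02,0.05\}$. Here $\Pmin=1/512$ and $\Pst=1/2$. The left side of \eqref{eq:O3} is $64$, and the right side is about $49.9$, $41.8$ and $29.5$, respectively. Thus \eqref{eq:exact} holds on $[1/128,1/2)$. At $\Pe=1/32$ we find $n^*=16$, so the gain factors reported in \cite{YJ} at this point cannot be improved. At $\Pe=9/1024$ and $\theta_1=0.05$ we find $(p^*,n^*)=(1,4.5)$ and $R^*\approx0.07382$, while time-sharing between $(1,4)$ and $(1,5)$ gives about $0.07348$. The improvement is strict but numerically small.
\end{example}

\begin{example}
In the three cases of \cite[Ex.~2]{YJ} with distinct channel states, $d=16$, $\pi_1=\pi_2$, $\gamma_1=\gamma_2$ and $\eta\in\{4/5,1/2,2/7\}$. The right side of \eqref{eq:O3} is below $8$. Hence \eqref{eq:exact} holds on all but the first $3/255$ of each tradeoff interval.
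\end{example}

\begin{remark}[Classical channels]
Our protocol uses the Bell pair only to create a classical $D$-ary channel. That channel is a $D$-dimensional IDE channel preceded by dephasing, so by \cite[Thm.~2]{YJ} its unentangled region lies in $\Rsd$. Under the conditions of {\bf O3}, entanglement therefore enlarges the JCID region of a \emph{classical} channel. An advantage for classical channels whose state is known causally to the transmitter was found in \cite{YJ2}. Here the transmitter has no state information.
\end{remark}

\section{Conclusion}
For IDE channels with fixed parameters, the optimal entangled JCID tradeoff is now known outside two error intervals of length $O(1/d^2)$, and it is known to within $0.0861$ bits everywhere. Between those intervals it is given by the superdense coding formula with a real number of favored symbols. What remains open is the exact rate when $n^*$ is a non-integer in $(1,4)\cup(D-2,D-1)$ and condition (b) fails. Remark \ref{rem:limit} shows that our construction cannot cover all of these cases. A tight converse for the unreliable entanglement model of \cite{YJ} is also open.

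\appendices
\section{Proofs of Theorems \ref{thm:gap}, \ref{thm:exact} and {\bf O1} -- {\bf O4}}\label{app:obs}
This appendix derives the consequences of Theorems \ref{thm:outer} and \ref{thm:inner}.

\subsection{Proof of Theorem \ref{thm:gap}}
By Theorem \ref{thm:outer}, it suffices to consider $(p,n)\in\Kout$. Time-share between $(p,\lfloor n\rfloor)$ and $(p,\lceil n\rceil)$ so that the mean is $(p,n)$. The error is then $\err(p,n)$. To bound the loss in rate, let
\[
g(n)=\bar\alpha\big[p\log_2n+(1-p)\log_2(D-n)\big].
\]
Since $f''(x)\leq\bar\alpha/(x\ln2)$ for $x>0$,
\begin{align}
\frac{\partial^2r}{\partial n^2}=-\frac{p^2f''(p_1)}{n^3}-\frac{(1-p)^2f''(p_2)}{(D-n)^3}\geq-\frac{\bar\alpha}{\ln2}\Big[\frac p{n^2}+\frac{1-p}{(D-n)^2}\Big]=g''(n),
\end{align}
where the first term is absent if $p=0$ and the second is absent if $p=1$. So $r-g$ is convex in $n$, and the loss is at most the height of $g$ above its chord. The height of $\log_2$ above its chord on $[j,j+1]$, $j\geq1$, is largest for $j=1$. There it is at most $1-\log_2e+\log_2\log_2e<0.0861$. \hfill\qed

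\subsection{Proof of Theorem \ref{thm:exact}}
Call $(p,n)\in\K$ \emph{feasible} if $\err(p,n)\leq\Pe$. We first show that $(p^*,n^*)$ is the unique maximizer of $r$ among feasible points.

Since $\err(n/D,n)\geq\Pst>\Pe$ and $\err$ decreases in $p$, every feasible point has $p>n/D$. Thus $p_1>p_2$, and $r<R_{\max}$ because $f$ is strictly convex. If $\err(p,n)<\Pe$, move toward $(0,0)$ until the constraint is tight. By concavity this strictly increases $r$. We may therefore restrict attention to the line $p=u+\tau n$, $0<n\leq\bar n$, on which $p_1=\tau+u/n$ and $p_2=\tau-v/(D-n)$. Along this line,
\begin{align}
\frac{{\rm d}}{{\rm d}n}\,r(u+\tau n,n)&=\big[f(p_2)-(p_2-\tau)f'(p_2)\big]-\big[f(p_1)-(p_1-\tau)f'(p_1)\big]\\
&=\frac{\tilde\tau}{\ln2}\,\Psi(n),\label{eq:deriv}
\end{align}
where $\tilde\tau=\bar\alpha\tau+\bar\beta/D=\bar\alpha(c+\eta)/D$. Step \eqref{eq:deriv} uses the identity $f(x)-(x-\tau)f'(x)=\tilde\tau\log_2\tilde\tau-\frac{\tilde\tau}{\ln2}\psi\big(\bar\alpha(x-\tau)/\tilde\tau\big)$. As $\Psi$ is strictly decreasing, the unique maximizer is $(p^*,n^*)$.

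\emph{Part 1.} Theorem \ref{thm:outer} and the concavity of $r$ give $R^*(\Pe)\leq r(p^*,n^*)$. Theorem \ref{thm:inner} gives the reverse inequality, since $p^*>n^*/D$.

Suppose that $(r(p^*,n^*),\Pe)\in\Rsd$. Then a mixture, with positive weights, of points $(p^{(j)},n^{(j)})$ with integer $n^{(j)}$ has a feasible mean and average rate at least $r(p^*,n^*)$. By concavity and uniqueness, the mean is $(p^*,n^*)$, and Jensen's inequality is tight for each of the last two terms of \eqref{eq:r}. Strict convexity of $f$ forces
\[
p^{(j)}=n^{(j)}p_1^*,\qquad1-p^{(j)}=(D-n^{(j)})p_2^*\qquad\text{for all }j,
\]
where $p_1^*,p_2^*$ are the values of $p_1,p_2$ at $(p^*,n^*)$. Adding these gives $n^{(j)}(p_1^*-p_2^*)=1-Dp_2^*=n^*(p_1^*-p_2^*)$. Hence $n^*=n^{(j)}$ is an integer. Since $\Rsd$ is closed, the strict inequality follows.

\emph{Part 2.} Let $(p,n)\in\Kout$ be feasible. In each of the three cases, the segment from $(p,n)$ to $(p^*,n^*)$ contains a point whose second coordinate is an integer. This point is feasible, and by concavity its rate is at least $r(p,n)$. Now apply Theorem \ref{thm:outer} and \eqref{eq:sd}.

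\emph{Part 3.} Fix $j\in[D-1]$. If $n^*=j$, then either $u=1-j\tau$ or $\Psi(j)=0$. At $n=j$, the quantities $z_1,z_2$ are affine in $u$ with positive slopes $a_1,a_2$. The derivative of $\Psi(j)$ in $u$ vanishes only if
\[
a_1z_1(1-z_2)-a_2z_2(1+z_1)=0.
\]
This is a quadratic in $u$ with leading coefficient $-a_1a_2(a_1+a_2)\neq0$. By Rolle's theorem, $\Psi(j)=0$ for at most three values of $u$. \hfill\qed

\subsection{Proof of {\bf O1}}
Let $(p,n)\in\Kout$. If $\Delta=0$, then $\err$ is an affine function of $n$ alone. If $\Delta>0$ and $\tau\leq0$, then $p-\tau n\leq1-\tau D$. If $\Delta>0$ and $\tau\geq1$, then $p-\tau n\leq0$. In all three cases $\err(p,n)\geq\min\{\err(0,0),\err(1,D)\}$. Both of these corner points have rate $R_{\max}$, so
\begin{align}
\mathfrak{R}[\Kout]\subseteq\Rsd\quad\text{when \eqref{eq:T} fails}.\label{eq:trivial}
\end{align}
Under \eqref{eq:T}, the only point of $\Kout$ with $\err\leq\Pmin$ is $(1,1)$, and $\Rsd$ contains $(R_{\max},\Pst)$. Theorem \ref{thm:outer} and \eqref{eq:sd} complete the proof. \hfill\qed

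\subsection{Proof of {\bf O2}}
We have $\psi(z)\leq\psi(-z)$ on $[0,1)$, so
\begin{align}
z_1\leq z_2\ \Longrightarrow\ \Psi(n)\leq0.\label{eq:sign}
\end{align}
By {\bf O1}, we may assume \eqref{eq:T} and $\Pe\in(\Pmin,\Pst)$. At $n=1$ on the line $p=u+\tau n$, we have $p_1+p_2\leq1\leq2\tau$. Thus $p_1-\tau\leq\tau-p_2$, which means $z_1\leq z_2$. Hence $n^*\leq1$, and Part 2 of Theorem \ref{thm:exact} applies. \hfill\qed

\subsection{Proof of {\bf O3}}
The hypotheses give $c=1$, so \eqref{eq:T} holds and $u=v$. By \eqref{eq:sign}, $n^*\leq D/2\leq D-2$.

Suppose $u\leq1-4/D$, so that $\bar n\geq4$. At $n=4$ we have $z_1=kz_2$ with $k=(D-4)/4>1$. Hence $\Psi(4)=g(z_2)$, where $g(z)=\psi(kz)-\psi(-z)$. Now $g(0)=0$, and on $(0,1)$ the derivative $g'(z)$ has the sign of $k-1-kz$. Also $g(z)\to-\infty$ as $z\to1$. Therefore $\{z:g(z)\geq0\}=[0,z_0]$ for some $z_0>0$. Since $z_2$ is proportional to $u$, we obtain $n^*\geq4$ for all sufficiently small $u>0$. The strict inclusion follows from Parts 1 and 3 of Theorem \ref{thm:exact}.

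The value $u=1-4/D$ corresponds to $\Pe=\Pmin+3\Delta/D$. There $z_2=1/(1+\eta)$ and
\[
g(z_2)=\frac{D}{4(1+\eta)}-\ln\Big(1+\frac D{4\eta}\Big).
\]
Under \eqref{eq:O3} this is nonnegative, so $n^*\geq4$ for all $u\in(0,1-4/D]$. \hfill\qed

\subsection{Proof of {\bf O4}}
The left inequality in \eqref{eq:O4} says $u\leq1-4\tau$, that is, $\bar n\geq4$. The right one says $\min\{u,v\}\geq4\zeta(c+\eta)/D$. Thus at $n=4$ we have $z_1\geq\zeta$ and $z_2\leq c/(c+\eta)$. It follows that $\Psi(4)\geq0$ and $n^*\geq4$. Next, $\psi(z)\leq\psi(-z)$ implies $\zeta\geq c/(c+\eta)$. Hence $v\geq4\tau$ and $n^*\leq\bar n\leq D-4$. \hfill\qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Let $(R,\Pe)\in\Rent$, and take a protocol as in the definition of $\Rent$ with $\epsilon\leq1/2$. Put $V_t=B_1\cdots B_TA_1''\cdots A_{t-1}''$. Then
\begin{align}
(1-\epsilon)\log_2M-h_b(\epsilon)&\leq{\sf I}(W;B_1\cdots B_TA_1''\cdots A_T'')\label{eq:fano}\\
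&=\sum_{t\in[T]}{\sf I}(W;A_t''\mid V_t).\label{eq:chain}
\end{align}
Step \eqref{eq:fano} combines Fano's inequality with data processing. Step \eqref{eq:chain} is the chain rule, together with the independence of $W$ and $B_1\cdots B_T$.

Choose $t$ with the largest summand. Purify the state of $A_t'V_tW$, and let $F$ consist of $W$ and the purifying system. This defines a pure state $\sigma_{A'VF}$ with $A'=A_t'$ and $V=V_t$. By strong subadditivity,
\begin{align}
(1-\epsilon)(R-\epsilon)-h_b(\epsilon)\leq{\sf I}(F;A''\mid V)_{\mathcal{N}(\sigma)}.
\end{align}
The state $S_t$ is independent of $A_t'V_tW$. Given $S_t=s$, the system $A_t''V_t$ is therefore in the state $\mathcal{N}^{(s)}(\sigma_{A'V})$. Since $\hat S_t$ is the outcome of a measurement on this system, Helstrom's bound gives \eqref{eq:genP}. Letting $\epsilon\to0$ finishes the proof. \hfill\qed

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
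\subsection{A Fano-type inequality}
Data processing alone would give an outer bound with $0\leq n\leq D$. The next lemma lets us exclude $0<n<1$ and $D-1<n<D$. For tests that come from an entanglement recovery map, $n=1$ and the lemma is the quantum Fano inequality (see \cite{Renes}). We need it for arbitrary tests.

\begin{lemma}\label{lem:fano}
Let $\omega$ be a state on $A'V$ with $\dim A'=d$, let $\bar\omega=I/d\otimes\omega_V$, and let $0\leq\Lambda\leq I$. Put $q=\Tr\Lambda\omega$ and $n=D\Tr\Lambda\bar\omega$. Then $q\leq n$, and if $n>0$,
\begin{align}
\KL(\omega\|\bar\omega)\geq n\,\kl\big(q/n\,\|\,1/D\big).
\end{align}
\end{lemma}

\begin{proof}
We work in nats and let the $U_g$ act on $A'$. Since $D\bar\omega=\sum_gU_g\omega U_g^\dagger\geq\omega$, we have $q\leq n$. Restricting $V$ to the support of $\omega_V$, and compressing $\Lambda$ accordingly, we may assume $\bar\omega>0$. Let $\Lambda_g=U_g\Lambda U_g^\dagger$ and $N=\sum_g\Lambda_g$. Then $\Tr N\omega=n$, and both $N$ and $\bar\omega$ commute with every $U_g$. For $k\in\mathbb{R}$, define
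\begin{align}
h(k)=\ln\frac{e^k+D-1}{D},\qquad\rho=\exp\big(\ln\bar\omega+k\Lambda-h(k)N-\phi(k)I\big),
\end{align}
where $\phi(k)$ is chosen so that $\Tr\rho=1$. We claim that $\phi(k)\leq0$ for all $k$.

Let $\rho_g=U_g\rho U_g^\dagger$, and let $\E_g$ denote the uniform average over $g\neq1$. Put
\begin{align}
a=\Tr\rho\Lambda=\Tr\rho_g\Lambda_g,\qquad b=\E_g\Tr\rho\Lambda_g=\E_g\Tr\rho_g\Lambda.
\end{align}
The two expressions for $b$ agree because $\{U_g\}_{g\neq1}$ is closed under adjoints up to phases. Both $a$ and $b$ are positive, as $\rho>0$ and $\Lambda\neq0$. From $\ln\rho-\ln\rho_g=k(\Lambda-\Lambda_g)$ we get
\begin{align}
J\triangleq\E_g\big[\KL(\rho\|\rho_g)+\KL(\rho_g\|\rho)\big]=2k(a-b).\label{eq:J1}
\end{align}
Frenkel's formula \cite[Thm.~6]{Frenkel}, in the form of \cite[Cor.~2.3]{HT}, states that for any states $\rho,\rho'$,
\begin{align}
\KL(\rho\|\rho')=\int_1^\infty\Big(\frac{\Tr(\rho-x\rho')_+}{x}+\frac{\Tr(\rho'-x\rho)_+}{x^2}\Big){\rm d}x.
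\end{align}
Consequently,
\begin{align}
J=\int_1^\infty\Big(\frac1x+\frac1{x^2}\Big)\,\E_g\big[\Tr(\rho-x\rho_g)_++\Tr(\rho_g-x\rho)_+\big]\,{\rm d}x.
\end{align}
Recall that $\Tr X_+\geq\Tr XY$ whenever $0\leq Y\leq I$. Taking $Y=\Lambda$ in the first trace and $Y=\Lambda_g$ in the second, the average is at least $2(a-xb)$. Exchanging the two tests, it is also at least $2(b-xa)$. If $a\geq b$, this yields
\begin{align}
J\geq2\int_1^{a/b}\Big(\frac1x+\frac1{x^2}\Big)(a-xb)\,{\rm d}x=2(a-b)\ln\frac ab.\label{eq:J2}
\end{align}
By symmetry, the same lower bound holds if $a<b$. Comparing \eqref{eq:J1} with \eqref{eq:J2} shows that $\ln(a/b)$ lies between $0$ and $k$. Now
\begin{align}
\phi'(k)=\Tr\rho\big(\Lambda-h'(k)N\big)=a-\frac{e^k\big(a+(D-1)b\big)}{e^k+D-1}=\frac{(D-1)(a-e^kb)}{e^k+D-1}.
\end{align}
So $\phi'(k)\leq0$ for $k>0$ and $\phi'(k)\geq0$ for $k<0$. Since $\phi(0)=0$, the claim follows.

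Finally, $\KL(\omega\|\rho)\geq0$ gives
\begin{align}
\KL(\omega\|\bar\omega)\geq kq-h(k)n-\phi(k)\geq n\big(kq/n-h(k)\big).
\end{align}
The supremum of $kq/n-h(k)$ over $k$ is $\kl(q/n\|1/D)$.
\end{proof}

\subsection{Application to IDE channels}
The right side of Theorem \ref{thm:outer} is closed, so it suffices to consider a pair satisfying \eqref{eq:genR} and \eqref{eq:genP}. Write $\bar\sigma=I/d\otimes\sigma_V$.

The two states in \eqref{eq:genP} are $(\alpha_s\sigma_{A'V}+\beta_s\bar\sigma)\oplus\gamma_s\sigma_V$. An optimal test can be taken block diagonal, and its erased block contributes $\min\{\pi_1\gamma_1,\pi_2\gamma_2\}$ to the error. Let $\Lambda$ be its effect for the decision $1$ on the other block, and set
\begin{align}
p=\Tr\Lambda\sigma_{A'V},\qquad n=D\Tr\Lambda\bar\sigma.
\end{align}
Since $\sigma_{A'V}\leq D\bar\sigma$, we have $p\leq n$ and $1-p\leq D-n$. Thus $(p,n)\in\K$, and \eqref{eq:genP} becomes $\Pe\geq\err(p,n)$.

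For the rate, let $\mu=\bar\alpha+\bar\beta$. If $\mu=0$, then $r$ and the right side of \eqref{eq:genR} vanish, so the rate bounds in the three cases below hold trivially. Assume $\mu>0$. For any input state $\sigma_{A'X}$, put $\omega_{A'X}=(\bar\alpha\sigma_{A'X}+\bar\beta I/d\otimes\sigma_X)/\mu$. The output is $\mu\omega_{A'X}\oplus\bar\gamma\sigma_X$, so
\begin{align}
{\sf H}(A''\mid X)=h_b(\bar\gamma)+\mu\log_2d-\mu\,\KL(\omega_{A'X}\|I/d\otimes\sigma_X).\label{eq:cond}
\end{align}
Let $E$ be the environment of an isometric extension of $\mathcal{N}$. As $\sigma_{A'VF}$ is pure, ${\sf H}(A''\mid VF)=-{\sf H}(A''\mid E)$. This is a convex function of $\sigma_{A'}$, by the concavity of conditional entropy. It is unchanged when $\sigma_{A'}$ is conjugated by a unitary, because $\mathcal{N}$ is covariant. Averaging over the $U_g$ shows that it is smallest for a maximally entangled input. For that input the last term of \eqref{eq:cond} equals $-R_{\max}$. With $\omega=\omega_{A'V}$, we conclude that
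\begin{align}
R\leq{\sf H}(A''\mid V)-{\sf H}(A''\mid VF)\leq R_{\max}-\mu\,\KL(\omega\|\bar\sigma).\label{eq:RKL}
\end{align}
Note that $\bar\omega=\bar\sigma$ and $q=\Tr\Lambda\omega=(\bar\alpha p+\bar\beta n/D)/\mu$. Expanding the binary relative entropy also gives, on all of $\K$, the identity
\begin{align}
r(p,n)=R_{\max}-\mu\,\kl\Big(\frac{\bar\alpha p+\bar\beta n/D}{\mu}\,\Big\|\,\frac nD\Big).\label{eq:rkl}
\end{align}

\emph{Case $1\leq n\leq D-1$.} Data processing gives $\KL(\omega\|\bar\sigma)\geq\kl(q\|n/D)$. By \eqref{eq:RKL} and \eqref{eq:rkl}, $R\leq r(p,n)$. Hence $(R,\Pe)\in\mathfrak{R}[\Kout]$.

\emph{Case $n<1$.} If $n=0$, then $p=0$ and $R\leq R_{\max}=r(0,0)$, so $(R,\Pe)\in\Rsd$. Otherwise, Lemma \ref{lem:fano} and \eqref{eq:rkl} at the point $(p/n,1)$ give
\begin{align}
R\leq R_{\max}-n\mu\,\kl(q/n\|1/D)=n\,r(p/n,1)+(1-n)\,r(0,0).
\end{align}
Since $\err(p,n)=n\,\err(p/n,1)+(1-n)\,\err(0,0)$, we again have $(R,\Pe)\in\Rsd$.

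\emph{Case $n>D-1$.} Apply the preceding argument to $I-\Lambda$, using $r(p,n)=r(1-p,D-n)$. If $n=D$, the pair $(R,\Pe)$ is dominated by the point $(1,D)$. Otherwise it is dominated by the mixture that gives weight $D-n$ to $(1-p_2,D-1)$ and the remaining weight to $(1,D)$, whose mean is $(p,n)$. So $(R,\Pe)\in\Rsd$. \hfill\qed

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}
All random objects in this appendix take finitely many values.

\subsection{Projections with a fractional sum}
\begin{definition}
Projections $G_1,\ldots,G_\ell$ on $\mathbb{C}^m$ form an \emph{$(\ell,\nu,k)$-frame} if $\sum_jG_j=\nu I$ and there is a random tuple $(F_1,\ldots,F_\ell)$ of mutually orthogonal projections with $F_j\leq G_j$ and $\E F_j=G_j/k$ for all $j$.
\end{definition}

Any $\ell$ projections that sum to $\nu I$ form an $(\ell,\nu,\ell)$-frame: choose $j$ uniformly, put $F_j=G_j$, and set the others to zero. For $\ell\geq5$, every Hermitian matrix with integer trace and spectrum in
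\[
\mathcal{I}_\ell=\Big[1+\tfrac1{\ell-3},\ \ell-1-\tfrac1{\ell-3}\Big]
\]
is a sum of $\ell$ projections \cite{Rab} (see also \cite{KRS} for scalar operators). Hence an $(\ell,\nu,\ell)$-frame exists for every rational $\nu\in\mathcal{I}_\ell$. This is used only for condition (b). For condition (a) we need a smaller $k$.

\begin{lemma}\label{lem:frame}
For every rational $\delta\in(0,1)$, there is a $(5,\,2+\delta,\,4+\delta)$-frame.
\end{lemma}

\begin{proof}
Choose an even $m\geq4$ such that $m\delta$ is an even integer, and index a basis of $\mathbb{C}^m$ by $i\in\mathbb{Z}_m$. Let $x_i\in[-\delta/2,\,2-\delta/2)$ be congruent to $i\delta$ modulo $2$. Put $\chi_i=1$ if $x_i<\delta/2$, and $\chi_i=0$ otherwise. Then
\begin{align}
x_i=x_{i-1}+\delta-2\chi_i.\label{eq:rot}
\end{align}
If $\chi_{i-1}=1$, then $x_{i-1}+\delta\in[\delta/2,3\delta/2)$ and $3\delta/2<2-\delta/2$, so $\chi_i=0$. Let $\lambda_i=x_i+\chi_i$. Then $\lambda_i\in[0,2]$, and $|\lambda_i-1|\leq\delta/2$ whenever $\chi_i=1$.

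Let $L_i^\pm$ be the projection onto the unit vector $\sqrt{\lambda_i/2}\ket i\pm\sqrt{1-\lambda_i/2}\ket{i+1}$, and let $J_i=\ket i\!\bra i+\ket{i+1}\!\bra{i+1}$. Then
\begin{align}
L_i^++L_i^-=\lambda_i\ket i\!\bra i+(2-\lambda_i)\ket{i+1}\!\bra{i+1}.\label{eq:block}
\end{align}
Identify $j\in[4]$ with a parity and a sign, and define
\begin{align}
G_j=\sum_{i\text{ of that parity}}L_i^\pm\quad(j\in[4]),\qquad G_5=\sum_i\chi_iJ_i.
\end{align}
Within each sum the blocks $\{i,i+1\}$ that occur are disjoint, so these are projections. By \eqref{eq:block} and \eqref{eq:rot}, their total is diagonal with entries
\[
\lambda_i+(2-\lambda_{i-1})+\chi_i+\chi_{i-1}=2+x_i-x_{i-1}+2\chi_i=2+\delta.
\]

It remains to construct the random tuple. For $j\in[4]$, let $G_j'=\sum_i\chi_i(J_i-L_i^\pm)$, with the same parity and sign as in $G_j$. This is a projection, it is orthogonal to $G_j$, and $G_j'\leq G_5$. By \eqref{eq:block},
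\[
G'\triangleq\sum_{j\in[4]}G_j'=\sum_i\chi_i\big[(2-\lambda_i)\ket i\!\bra i+\lambda_i\ket{i+1}\!\bra{i+1}\big],
\]
so $(1-\delta/2)G_5\leq G'\leq(1+\delta/2)G_5$. With $\xi=1/(1+\delta/2)$, the diagonal matrix $G''=(G_5-\xi G')/\delta$ satisfies $0\leq G''\leq\xi G_5$. It is therefore the mean of a random diagonal projection below $G_5$. Draw the tuple as follows, setting all unspecified entries to zero.
\begin{itemize}
\item With probability $1/(4+\delta)$ for each $j\in[4]$, set $F_j=G_j$. In that case, also set $F_5=G_j'$ with conditional probability $\xi$.
\item With the remaining probability $\delta/(4+\delta)$, let $F_5$ be the random diagonal projection with mean $G''$.
\end{itemize}
Then $\E F_j=G_j/(4+\delta)$ for $j\in[4]$, and $\E F_5=(\xi G'+\delta G'')/(4+\delta)=G_5/(4+\delta)$.
\end{proof}

\subsection{The encoding and detection measurements}
\begin{lemma}\label{lem:pvm}
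Let $(p,n)\in\Kin$, with $n$ rational and not an integer. Then on some $\mathbb{C}^m$ there are projections $\{\Gamma_y\}_{y\in[D]}$ and a random projective measurement $\{\Pi_y\}_{y\in[D]}$ such that, for all $y$,
\begin{align}
\sum_{y'}\Gamma_{y'}=nI,\qquad\Pi_y\Gamma_y=\Gamma_y\Pi_y,\qquad\E\,\Pi_y=p_1\Gamma_y+p_2(I-\Gamma_y).\label{eq:pvm}
\end{align}
\end{lemma}

\begin{proof}
Note that $p_1>1/D>p_2$. We first find an $(\ell,\nu,k)$-frame such that
\begin{align}
k>\nu,\qquad n_0\triangleq n-\nu\in[0:D-\ell],\qquad k(p_1-p_2)+\ell p_2\leq1.\label{eq:budget}
\end{align}
Under condition (a), use Lemma \ref{lem:frame} with $\delta=n-\lfloor n\rfloor$. Then $n_0=\lfloor n\rfloor-2\in[2:D-5]$. Also $k=4+\delta\leq n$, so $k(p_1-p_2)+5p_2\leq n(p_1-p_2)+Dp_2=1$.

Under condition (b), $\ell\leq1/p_1<D$. The interval $\mathcal{I}_\ell$ has length at least $2$, so its translates by $0,1,\ldots,D-\ell$ cover the range of $n$ allowed in (b). Choose $n_0$ accordingly and take an $(\ell,n-n_0,\ell)$-frame. The last condition in \eqref{eq:budget} is then $\ell p_1\leq1$.

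Now set $\Gamma_y=G_y$ for $y\leq\ell$, $\Gamma_y=I$ for the next $n_0$ indices, and $\Gamma_y=0$ for the rest. Choose $(\Pi_1,\ldots,\Pi_\ell)$ as follows, which is possible by \eqref{eq:budget}.
\begin{itemize}
\item With probability $k(p_1-p_2)$, use $(F_1,\ldots,F_\ell)$.
\item With probability $p_2$ for each $y\leq\ell$, set $\Pi_y=I$ and the others to zero.
\item Otherwise, set all of them to zero.
\end{itemize}
For $y\leq\ell$, the projection $\Pi_y$ commutes with $G_y$ and has mean $(p_1-p_2)G_y+p_2I$, as required. The leftover projection $\Pi'=I-\sum_{y\leq\ell}\Pi_y$ has mean $aI$, where
\[
a=1-\nu(p_1-p_2)-\ell p_2=n_0p_1+(D-\ell-n_0)p_2.
\]
By \eqref{eq:budget}, $a\geq(k-\nu)(p_1-p_2)>0$. Independently, draw one index $y>\ell$, with probability $p_1/a$ if $\Gamma_y=I$ and $p_2/a$ if $\Gamma_y=0$. Assign $\Pi'$ to this index and zero to all other indices above $\ell$. This completes the measurement, and \eqref{eq:pvm} holds.
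\end{proof}

\subsection{The protocol}
By \eqref{eq:sd}, only non-integer $n$ needs attention. First let $n$ be rational. Enumerate the values of the random measurement in Lemma \ref{lem:pvm} as $\{\Pi_y^x\}_{y\in[D]}$, $x\in\mathcal{X}$, with probabilities $P_X(x)$. Using common randomness, the parties draw a codebook with i.i.d.\ entries $X_{w,t}\sim P_X$. In each slot they also share a maximally entangled pair $\bar A\bar B$ of local dimension $d$, and another pair $C'C$ of local dimension $m$.

\emph{Encoding.} To send the letter $x$, the transmitter measures $C'$ with $\{(\Pi_g^x)^{\sf T}\}_{g\in[D]}$. Outcome $g$ leaves $C$ in the unnormalized state $\Pi_g^x/m$. The transmitter applies $U_g$ to $\bar A$ and sends it.

\emph{Detection.} The receiver sets $Y=0$ on an erasure. Otherwise it measures the channel output and $\bar B$ in the Bell basis to obtain $Y\in[D]$. Given $x$ and $S_t=s$, the state of $YC$ is
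\begin{align}
\kappa^{x,s}=\frac1m\sum_{y\in[D]}\ket y\!\bra y\otimes\Big(\alpha_s\Pi_y^x+\frac{\beta_s}DI\Big)+\frac{\gamma_s}m\ket0\!\bra0\otimes I.\label{eq:kappa}
\end{align}
If $Y=y\neq0$, the receiver applies the projective measurement $\{\Gamma_y,I-\Gamma_y\}$ to $C$, and declares state $1$ on the first outcome and state $2$ on the second. If $Y=0$, it declares a state that maximizes $\pi_s\gamma_s$. It keeps $YC$ and the common randomness. In every slot the transmitted letter has distribution $P_X$, so \eqref{eq:pvm} gives
\begin{align}
\Pr(Y\neq0,\hat S_t=1\mid S_t=s)=\Big(\alpha_sp_1+\frac{\beta_s}D\Big)\frac{\sum_y\Tr\Gamma_y}{m}=\alpha_sp+\beta_s\frac nD.
\end{align}
Hence $P_{\sf d}=\err(p,n)$.

\emph{Decoding.} Because $\Gamma_y$ commutes with $\Pi_y^x$, the state of $YC$, averaged over the detection outcome, is still \eqref{eq:kappa}. The decoder thus sees the memoryless classical-quantum channel $x\mapsto\kappa^x=\theta_1\kappa^{x,1}+\theta_2\kappa^{x,2}$. The ranks of the $\Pi_y^x$ sum to $m$, and those of the $\Gamma_y$ sum to $nm$. Reading off the eigenvalues from \eqref{eq:kappa} and \eqref{eq:pvm},
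\begin{align}
{\sf H}(\kappa^x)&=\log_2m-\bar\gamma\log_2\bar\gamma-f(1)-(D-1)f(0),\\
{\sf H}\big(\E\,\kappa^X\big)&=\log_2m-\bar\gamma\log_2\bar\gamma-nf(p_1)-(D-n)f(p_2).
\end{align}
The Holevo information is the difference, namely $r(p,n)$. By the random coding form of the Holevo--Schumacher--Westmoreland theorem \cite{Wilde}, at any smaller rate the error, averaged over codebooks and messages, tends to zero. Relabeling the messages by a shared uniformly random permutation makes the error the same for every message. Thus $P_{\sf c}\to0$, and $(r(p,n),\err(p,n))\in\Rent$.

\emph{Irrational $n$.} By \eqref{eq:trivial}, we may assume \eqref{eq:T}. Then $\err(p,n)>\err(1,1)$, since $n>1$. Take non-integer rationals $n_j\downarrow n$. The endpoints in (a) and (b) are rational, and $p/n_j<p_1$, so $(p,n_j)\in\Kin$ for large $j$. Choose $\epsilon_j\to0$ such that
\[
(1-\epsilon_j)\,\err(p,n_j)+\epsilon_j\,\err(1,1)\leq\err(p,n).
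\]
Run the protocol for $(p,n_j)$ with the following change. In each slot, independently with probability $\epsilon_j$, the parties use common randomness to send and test for one fixed Bell state instead. The detection error in every slot is then at most $\err(p,n)$. The Holevo information is $(1-\epsilon_j)\,r(p,n_j)$, which tends to $r(p,n)$. Hence $(r(p,n),\err(p,n))\in\Rent$. \hfill\qed

\begin{remark}\label{rem:limit}
Lemma \ref{lem:pvm} cannot be extended to all of $\Kout$. If $p=1$, then \eqref{eq:pvm} forces $\Pi_y\leq\Gamma_y$. The operators $\Gamma_y-\Pi_y$ are then projections that sum to $(n-1)I$, which is impossible for $1<n<2$.
\end{remark}

\end{document}
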